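# The Gain from Correcting Kernel Density Estimators in High Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Glad, Hjort and Ushakov showed that a density estimate can be lowered and truncated into a bona fide density without increasing its integrated squared error. We ask how much this gains, and find that the gain can be exponential in the dimension $d$. For the spherical sinc estimator and any square integrable density $f$, we determine the risk after correction up to polynomial factors in $d$ and an additive term of size $\int f^2$. At the standard normal density, the sample size needed for a fixed relative error below $1/2$ falls from $(1.648\ldots+o(1))^d$ to exactly $(1.507\ldots+o(1))^d$, which no uncorrected kernel estimator can match. For every square integrable density with independent coordinates, the best kernel estimator is asymptotically matched in relative error by a corrected estimator using a fraction $0.93^d$ of the observations. Throughout, kernels and bandwidths may depend on the true density.

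*Key words:* bona fide densities, curse of dimensionality, mean integrated squared error, optimal kernel, sinc kernel

## 1. Introduction and summary

Accurate kernel estimators often take negative values. Glad *et al.* (2003) repair such an estimate by subtracting a constant and keeping the positive part, with the constant chosen to give integral 1. They prove that the integrated squared error cannot increase. Unlike the earlier method of Gajek (1986), theirs covers non-integrable estimates such as the sinc estimator. They note that it extends to several dimensions, and they leave the size of the gain unquantified.

One might expect the gain to be slight. For the related device of renormalizing the positive part of a higher-order kernel estimator, Hall & Murison (1993) find the same asymptotic precision as before correction. We show that the picture changes when the dimension grows.

Let $X_1,\dots,X_n$ be independent with density $f\in L^2(\mathbb R^d)$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and put

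$$\hat f(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad \mathrm{MISE}(\hat f)=E\|\hat f-f\|^2,\qquad R=\|f\|^2 .$$

Errors are measured relative to $R$, the risk of the zero estimator. Let $p=4.9215\ldots$ be the root greater than 2 of $\log p=2-2/p$, and define

$$\kappa=\frac{p}{e\sqrt{p-1}}=0.9142\ldots\tag{1}$$

Our findings are these.

* For the spherical sinc estimator, correction reduces the sample size needed to bring the stochastic error down to order $R$ by at most the factor $\kappa^d$, up to powers of $d$. This holds for every $f$ and every bandwidth.
* If the coordinates are independent with a common density having a square integrable derivative, the saving is always exponential. It is $\kappa^{d+o(d)}$ for normal and for logistic coordinates.
* For every $f$ with independent coordinates, a corrected estimator beats the bound of Watson & Leadbetter (1963), which holds for all kernels, by an exponential factor in sample size.
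* At the standard normal density, correction of a specially designed kernel estimator needs only $\exp\{O(\sqrt d\log d)\}$ observations for any fixed relative error.

The uncorrected sinc estimator is studied by Davis (1977) and Glad *et al.* (2026). Sample size as a function of dimension is treated by Epanechnikov (1969) and Scott & Wand (1991). Biroli & Mézard (2024) analyse positive kernels with $n$ exponential in $d$, and distinguish Gaussian fluctuations from those caused by single observations; both kinds appear below. That an $L^1$ constraint can suppress noise is familiar from regression (Raskutti *et al.*, 2011), and our upper bounds start from the usual basic inequality for constrained least squares (see Chatterjee, 2014). We know of no earlier result on how the gain from correction depends on dimension.

Section 2 treats the sinc estimator, and section 3 makes the comparison with the best kernel. Section 4 gives examples and section 5 some remarks. The theorems are proved in the appendix.

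## 2. The gain for the sinc estimator

For $q\in L^2$, let $\xi$ be the smallest $t\ge0$ with $\int(q-t)_+\le1$, and put

$$Pq=(q-\xi)_+,\qquad \Theta(q)=\|Pq\|^2+2\xi .$$

The corrected estimator is $\tilde f=P\hat f$. It is a density whenever $\int\hat f_+\ge1$. This condition holds if the Fourier transform of $K$ is bounded, continuous at 0 and equal to 1 there, since Plancherel's identity then gives $\int\hat f(x)e^{-\delta|x|^2}dx\to1$ as $\delta\downarrow0$. The kernels in all four theorems have this property.

Let $\mathcal D$ be the closed convex set of $u\in L^2$ with $u\ge0$ and $\int u\le1$.

**Lemma**

*For $q\in L^2$,*

$$\Theta(q)=\max_{u\in\mathcal D}\{2\langle q,u\rangle-\|u\|^2\}=\min_{t\ge0}\{2t+\|(q-t)_+\|^2\},\tag{2}$$

*and $P$ is the projection onto $\mathcal D$. Moreover,*

$$\Theta(q)\le3\|q\|_4^{4/3},\qquad \|P(f+q)-f\|^2\le\tfrac43\Theta(|q|).\tag{3}$$

*Proof.* For $u,t\ge0$ we have $2qu-u^2\le2tu+(q-t)_+^2$. On integrating, we see that the maximum in (2) is at most the minimum. Equality holds at $u=Pq$, $t=\xi$, because $\xi(1-\int Pq)=0$. This proves (2) and identifies the projection.

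The first part of (3) follows from $\|(q-t)_+\|^2\le t^{-2}\|q\|_4^4$ with $t=\|q\|_4^{4/3}$. For the second, put $z=P(f+q)-f$. The projection property gives $\|z\|^2\le\langle|q|,|z|\rangle$. Since $|z|/2\in\mathcal D$, this is at most $\Theta(|q|)+\|z\|^2/4$. ∎

Thus $\Theta$ is convex. Projections do not increase distances, so

$$\mathrm{MISE}(\tilde f)^{1/2}\le\|K*f-f\|+\{\tfrac43E\,\Theta(|\hat f-K*f|)\}^{1/2}.\tag{4}$$

The spherical sinc kernel with bandwidth $h$ is the function $K$ whose Fourier transform is the indicator of $\{|\omega|\le1/h\}$. Put

$$V=\|K\|^2=\frac{\pi^{d/2}}{\Gamma(d/2+1)(2\pi h)^d},\qquad \sigma(x)=\{(K^2*f)(x)/n\}^{1/2}.$$

Before correction,

$$\mathrm{MISE}(\hat f)=\|K*f-f\|^2+(V-\|K*f\|^2)/n.\tag{5}$$

The first theorem identifies the quantity that replaces $V/n$ after correction.

**Theorem 1**

*Let $\tilde f$ be the corrected spherical sinc estimator, and put*

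$$v=\kappa^dV/n+\Theta(\sigma).$$

*There is an absolute constant $c$ such that, for all $d$, $n$, $h$ and every square integrable density $f$,*

*(i) $\mathrm{MISE}(\tilde f)^{1/2}\le\|K*f-f\|+\{(2d)^cv\}^{1/2}$, and*

*(ii) $R+\mathrm{MISE}(\tilde f)\ge(2d)^{-c}v$.*

The first term of $v$ comes from the peaks at single observations, and the second from the accumulated effect of many. By (ii), a corrected estimator that does as well as the zero estimator must have $n\ge(2d)^{-c}\kappa^dV/(2R)$, whatever $f$ may be.

We now optimize the bandwidth. Let $N_d(\varepsilon)$ be the smallest $n$ for which some $h$ gives $\mathrm{MISE}(\hat f)\le\varepsilon R$. Define $\tilde N_d(\varepsilon)$ in the same way for $\tilde f$.

**Theorem 2**

*Let $f(x)=g(x_1)\cdots g(x_d)$, where $g$ is a fixed absolutely continuous density with $g,g'\in L^2(\mathbb R)$. Let $T$ have density proportional to the squared modulus of the characteristic function of $g$, and put*

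$$\tau=ET^2=\frac{\|g'\|^2}{\|g\|^2},\qquad A=\frac{\{e\tau/(2\pi)\}^{1/2}}{\|g\|^2},\qquad \gamma=\{Ee^{-T^2/(4\tau)}\}^{1/2}<1 .$$

*For $0<\varepsilon<1/2$, as $d\to\infty$, we have $N_d(\varepsilon)^{1/d}\to A$ and*

$$\kappa A\le\liminf\tilde N_d(\varepsilon)^{1/d}\le\limsup\tilde N_d(\varepsilon)^{1/d}\le\max(\kappa,\gamma)A .$$

In particular, $\tilde N_d(\varepsilon)/N_d(\varepsilon)=\kappa^{d+o(d)}$ whenever $\gamma\le\kappa$.

## 3. The gain over the best kernel

It is natural to wonder whether the correction merely makes up for a poor choice of kernel. Let $\phi$ be the characteristic function of $f$. Watson & Leadbetter (1963) showed that the smallest MISE attainable with $N$ observations, over all $K\in L^2$, is

$$M_N=(2\pi)^{-d}\int\frac{|\phi|^2(1-|\phi|^2)}{1+(N-1)|\phi|^2}\,d\omega.\tag{6}$$

Their optimal kernel depends on $|\phi|$. The next theorem uses a kernel of sinc type based on the same information. No smoothness is assumed.

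**Theorem 3**

*Let $f(x)=g_1(x_1)\cdots g_d(x_d)$, where the $g_j$ are square integrable densities. Given $N\ge1$, let the Fourier transform of $K$ be the indicator of*

$$\Omega=\{\omega:(d+1)N|\phi(\omega)|^2>1\}.$$

*If $z=(d+1)\,0.85^{d/2}N/n\le1$, then the corrected estimator based on $n$ observations satisfies*

$$\mathrm{MISE}(\tilde f)^{1/2}\le\{(1+1/d)M_N\}^{1/2}+4z^{1/3}R^{1/2}.$$

Since $0.85^{1/2}<0.93$ and $M_N\le R$, any $n\ge0.93^dN$ gives

$$\mathrm{MISE}(\tilde f)/R\le M_N/R+o(1)\qquad(d\to\infty),$$

uniformly in $N$ and in the densities $g_j$.

Far more is possible if the kernel is designed with the correction in mind.

**Theorem 4**

*Let $f$ be the standard normal density on $\mathbb R^d$ and let $0<\varepsilon<1$. There is a constant $C_\varepsilon$ such that, for all sufficiently large $d$ and every $n\ge\exp(C_\varepsilon\sqrt d\log d)$, some bounded, compactly supported, radial kernel with integral 1 gives $\mathrm{MISE}(\tilde f)\le\varepsilon R$.*

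## 4. Illustrations and comparison

### 4.1. The normal density

For the standard normal density, $T$ is $N(0,1/2)$. Hence $A=\sqrt e$ and $\gamma^2=(2/3)^{1/2}=0.816\ldots$, which is below $\kappa^2=0.8359\ldots$

Under the probability density proportional to $|\phi|^2$, the law of large numbers gives $d^{-1}\log|\phi|^2\to-1/2$. By (6), the best uncorrected kernel therefore needs $e^{d/2+o(d)}$ observations.

The normal kernel with bandwidth $h$ gives a density, so the correction leaves it unchanged. Its squared bias stays below $\varepsilon R$ only if $h^2=O(1/d)$, while $\|K\|^2/R=h^{-d}$. For $0<\varepsilon<1/2$ we obtain the following limits for the $d$th root of the required sample size.

| Estimator | Before correction | After correction |
|---|---|---|
| Normal kernel, best bandwidth | $\infty$ | $\infty$ |
| Spherical sinc kernel, best bandwidth | $\sqrt e=1.648\ldots$ | $\kappa\sqrt e=1.507\ldots$ |
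| Best kernel | $\sqrt e=1.648\ldots$ | $1$ |

### 4.2. The logistic density

Here the characteristic function of $g$ is $\pi\omega/\sinh(\pi\omega)$. For $j=1,2,3$, the integrals $\int_0^\infty y^{2j}\sinh^{-2}y\,dy$ are $\pi^2/6$, $\pi^4/30$ and $\pi^6/42$. Thus $T^2/\tau$ has mean 1 and second moment $b=25/7$.

The quadratic that meets $e^{-u/4}$ at 0 and is tangent to it at $b$ lies above it on $[0,\infty)$. Hence

$$\gamma^2\le1-(1-e^{-b/4})/b<0.835<\kappa^2,$$

and the saving for the sinc estimator is again $\kappa^{d+o(d)}$.

## 5. Concluding remarks

1. When $\gamma>\kappa$, theorem 2 proves an exponential saving but does not identify its rate. Nor do we claim that the order $\sqrt d\log d$ in theorem 4 is best possible.

2. The correction and the relative MISE are compatible with invertible affine changes of variable. Theorem 3 therefore also holds when the coordinates become independent after such a change.

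3. Like (6), our comparisons allow tuning to the true density. Theorem 2 needs only $\tau$, whereas the kernel of theorem 4 is tailored to its target and is not a practical proposal. Methods that exploit independence directly can of course do much better. The correction itself uses no knowledge of $f$.

4. We have not optimized the powers of $d$, and make no numerical claim for small dimensions. The results concern squared error and do not imply accuracy in total variation.

## References

Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.* **102**, 159–182.

Biroli, G. & Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381.

Davis, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* **5**, 530–535.

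Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* **14**, 153–158.

Gajek, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.* **14**, 1612–1618.

Glad, I. K., Hjort, N. L. & Ushakov, N. G. (2003). Correction of density estimators that are not densities. *Scand. J. Statist.* **30**, 415–427.

Glad, I. K., Hjort, N. L. & Ushakov, N. G. (2026). Density estimation using the sinc kernel. arXiv:2605.07967.

Hall, P. & Murison, R. D. (1993). Correcting the negativity of high-order kernel density estimators. *J. Multivariate Anal.* **47**, 103–122.

Johnson, W. B., Schechtman, G. & Zinn, J. (1985). Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* **13**, 234–253.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. & Clark, C. W., eds (2010). *NIST handbook of mathematical functions.* Cambridge University Press.

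Raskutti, G., Wainwright, M. J. & Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57**, 6976–6994.

Scott, D. W. & Wand, M. P. (1991). Feasibility of multivariate density estimates. *Biometrika* **78**, 197–205.

Watson, G. S. & Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34**, 480–491.

## Appendix

Write $a\preceq b$ if $a\le(2d)^cb$ for an absolute constant $c$, and $a\asymp b$ if this holds in both directions.

We use two general facts. First, if $q\le t+\lambda q_1+q_2$ with constants $t\ge0$ and $\lambda\ge1$, then

$$\Theta(q)\le2t+2\lambda^2\Theta(q_1)+2\|q_2\|^2.\tag{7}$$

To see this, split $\|u\|^2$ in (2) into halves and note that $u/(2\lambda)\in\mathcal D$. Second, Rosenthal's inequality (Johnson *et al.*, 1985) states that, for independent centred $\zeta_i$ and $\ell\ge2$,

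$$E\Big|\sum\zeta_i\Big|^\ell\le(C_0\ell)^\ell\max\Big\{\Big(\sum E\zeta_i^2\Big)^{\ell/2},\ \sum E|\zeta_i|^\ell\Big\},\tag{8}$$

with an absolute constant $C_0\ge1$.

### Proof of theorem 1

*Step 1: the kernel.* We show that

$$\|K\|_p^p\preceq(\kappa^dV)^{p-1},\qquad \kappa^dV\preceq\Theta(K).\tag{9}$$

With $\nu=d/2$, we have $K(x)=V\Lambda(|x|/h)$, where $\Lambda(z)=\Gamma(\nu+1)(2/z)^\nu J_\nu(z)$. The function $\Lambda$ is positive and decreasing on $[0,\nu]$. Also $|J_\nu|\le1$, and

$$J_\nu(\nu y)\le\Big(\frac{ye^w}{1+w}\Big)^\nu\qquad\text{for }0<y\le1,\quad w=\sqrt{1-y^2}.$$

For fixed $y<1$, the ratio of the left side to the right is asymptotic to $(2\pi\nu w)^{-1/2}$. See Olver *et al.* (2010, 10.14.1, 10.14.5 and 10.19.3).

Put

$$a(w)=\frac{2e^{w-1}}{1+w},\qquad b(w)=\frac{e^2(1-w^2)}4 .$$

By Stirling's formula, $\Lambda(\nu y)\preceq a(w)^\nu$ for $y\le1$, and $|\Lambda(\nu y)|\preceq\{2/(ey)\}^\nu$ for $y\ge1$. The ball of radius $\nu yh$ has volume $\asymp(ey/2)^d/V$. Therefore

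$$\|K\|_p^p\preceq V^{p-1}\Big[\int_0^1(a^pb)^\nu\frac{dy}y+\int_1^\infty\Big(\frac2{ey}\Big)^{(p-2)\nu}\frac{dy}y\Big].$$

The derivative of $\log(a^pb)$ is $\{p-2/(1-w)\}w/(1+w)$, so $a^pb$ is largest at $w_0=1-2/p$. At that point $ab=e^{2-2/p}/p=1$ and $a=\kappa^2$. The maximum is thus $M=\kappa^{2(p-1)}$.

The first integral is $O(M^\nu)$, because $(a^pb)^\nu\le M^{\nu-1/2}ey/2$. So is the second, because $(2/e)^{p-2}=a(0)^pb(0)\le M$. This proves the first part of (9).

The ball $B$ of radius $\nu h(1-w_0^2)^{1/2}$ has volume $\asymp(\kappa^dV)^{-1}$, and $\kappa^dV\preceq K$ on $B$. For a large absolute $c$, the function $u=(2d)^{-c}\kappa^dV1_B$ therefore belongs to $\mathcal D$ and is at most $K$ on $B$. By (2), $\Theta(K)\ge\|u\|^2$, which gives the second part.

*Step 2: decomposition and upper bound.* Put $\theta=\kappa^dV/n$ and $m=K*f$, so that $\|m\|^2\le R$. For $t>0$ write $K=K_1+K_2$, where $K_1=K1\{|K|\le nt\}$. Then

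$$\hat f=m+Y+W,$$

where $Y$ and $W$ are the centred estimators with kernels $K_1$ and $K_2$. By (9),

$$E\|W\|^2\le\beta:=\|K_2\|^2/n\preceq t^{2-p}\theta^{p-1}.\tag{10}$$

Let $s(x)^2=\operatorname{Var}Y(x)$. Since $\sigma^2=s^2+\{(K_1*f)^2+K_2^2*f\}/n$ and $\|K_1*f\|\le\|m\|+\|K_2\|$, we have

$$s\le\sigma,\qquad \|\sigma-s\|^2\le2R+3\beta.\tag{11}$$

The summands of $Y(x)$ are bounded by $2t$. Take $\ell=d+2$ and $L=4C_0\ell$, and put $G=\{|Y|-L(s+t)\}_+$. By (8),

$$EG^2\le\frac{E|Y|^\ell}{\{L(s+t)\}^d}\le(C_0\ell)^22^{-d}s^2 .$$

As $\|s\|^2\le V/n$ and $\kappa>1/2$, this gives

$$|Y|\le L(s+t)+G,\qquad E\|G\|^2\preceq\theta.\tag{12}$$

With $t=\theta$, relations (7) and (10)–(12) yield $E\Theta(|Y+W|)\preceq\theta+\Theta(\sigma)=v$. Part (i) follows from (4).

*Step 3: a lower bound for $E\Theta(\hat f)$.* Put

$$\rho=R+E\|\tilde f\|^2\le3R+2\,\mathrm{MISE}(\tilde f).$$

It remains to prove $v\preceq\rho$. Let $\bar\xi$ be the expectation of the shift $\xi$ applied to $\hat f$. It is finite, since $2\xi\le\|\hat f\|^2\le V$.

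Let $U=PK$, and use $u=n^{-1}\sum U(\cdot-X_i)\in\mathcal D$ in (2). Since $\|U*f\|^2\le R$,

$$E\Theta(\hat f)\ge\frac{\Theta(K)}n+\Big(1-\frac1n\Big)\{2\langle m,U*f\rangle-\|U*f\|^2\}\ge\frac{\Theta(K)}n-3R .$$

But $E\Theta(\hat f)=2\bar\xi+E\|\tilde f\|^2$, so (9) gives

$$\theta\preceq\bar\xi+\rho.\tag{13}$$

*Step 4: the size of the shift.* We must exclude the possibility that a large shift absorbs the noise. We claim that, for every $t>0$,

$$\bar\xi\preceq\Delta:=t+\rho+\{\rho(\theta+\beta)\}^{1/2}.\tag{14}$$

Put $\bar s=E\langle s,\tilde f\rangle$. As $\tilde f$ is a density, $\xi\le\langle\hat f,\tilde f\rangle$. By (10), (12) and the Cauchy–Schwarz inequality,

$$\bar\xi\le L\bar s+(2d)^{c}\Delta.\tag{15}$$

If $n<64L^2$, then $s\le\sqrt n\,t\le8Lt$ and (14) follows.

Otherwise take $k=\lfloor n/(64L^2)\rfloor$ further independent observations. Let $\hat f^*=m+Y^*+W^*$ be the estimator based on them, decomposed with the same $K_1$ and $K_2$. With $\eta=k/(n+k)$, the pooled estimator $(1-\eta)\hat f+\eta\hat f^*$ is the average of the estimators based on all subsets of size $n$. Convexity gives

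$$E\Theta\{(1-\eta)\hat f+\eta\hat f^*\}\le2\bar\xi+E\|\tilde f\|^2.\tag{16}$$

Let $I=1\{\hat f^*>0\}$ and

$$u=\tilde f\,(1+I-\langle I,\tilde f\rangle).$$

This is a density with $u\le2\tilde f$, so $\langle\hat f,u\rangle\ge\xi$. By (2), the left side of (16) is at least $2(1-\eta)\bar\xi+2\eta E\langle\hat f^*,u\rangle-4E\|\tilde f\|^2$. Hence

$$E\langle\hat f^*,u\rangle\le\bar\xi+5\rho n/k.\tag{17}$$

In the other direction,

$$\langle\hat f^*,u\rangle\ge\langle\hat f^*_+,\tilde f\rangle-|\langle\hat f^*,\tilde f\rangle|,$$

and independence gives $E|\langle\hat f^*,\tilde f\rangle|\le E\langle|K*\tilde f|,f\rangle\le\rho$.

The variable $Y^*(x)$ has standard deviation $s_*=(n/k)^{1/2}s(x)$, and its summands are bounded by $t_*=2nt/k$. If $s_*\ge t_*$, its fourth moment is at most $4s_*^4$, and Hölder's inequality gives $E|Y^*|\ge s_*/2$. As $Y^*$ is centred, we have in all cases

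$$E\hat f^*_+\ge(s_*-t_*)/4-|m|-E|W^*|.\tag{18}$$

Combine these bounds with (17), using independence and $E\|W^*\|^2\le n\beta/k$. The result is

$$\tfrac14(n/k)^{1/2}\bar s\le\bar\xi+7(n/k)\Delta .$$

Since $64L^2\le n/k\le128L^2$, we obtain $L\bar s\le\bar\xi/2+448L^2\Delta$. Together with (15), this proves (14).

*Step 5: conclusion.* By (13) and (14), $\theta\le(2d)^{c_1}\Delta$ for all $t>0$, with $c_1\ge0$ absolute. Choose $t=(2d)^{-c_1}\theta/2$. Then $\beta\preceq\theta$ by (10), so $\theta\preceq\rho+(\rho\theta)^{1/2}$. It follows that $\theta\preceq\rho$. By (14), also $E\Theta(\hat f)\preceq\rho$.

Inequality (18) applies equally to the original sample, with $k=n$. Thus

$$\sigma\le2t+4E\hat f_++\{4|m|+4E|W|+(\sigma-s)\}.$$

Convexity and $\Theta(q_+)=\Theta(q)$ give $\Theta(E\hat f_+)\le E\Theta(\hat f)$. Now (7), (10) and (11) yield $\Theta(\sigma)\preceq\rho$. Hence $v\preceq\rho$, proving (ii). ∎

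### Proof of theorem 2

Write $h^{-2}=\lambda d$, and let $T_1,\dots,T_d$ be independent copies of $T$. Stirling's formula and Plancherel's identity give

$$V/R\asymp\{A(\lambda/\tau)^{1/2}\}^d,\qquad \|m-f\|^2=R-\|m\|^2=R\Pr\Big(\sum T_j^2>\lambda d\Big).\tag{19}$$

The probability tends to 0 for fixed $\lambda>\tau$, and to 1 for fixed $\lambda<\tau$.

The density of $T$ is at most $1/(2\pi\|g\|^2)$. Comparison with a uniform distribution gives $\tau\ge\pi^2\|g\|^4/3$, so $A^2\ge e\pi/6$ and $\kappa A>1$. The assertion about $N_d$ now follows from (5) and (19).

*Upper bound for $\tilde N_d$.* The Fourier transform of $K^2$ at $\omega$ is $(2\pi)^{-d}$ times the volume of the intersection of two balls of radius $1/h$ with centres $|\omega|$ apart. That intersection lies in a ball of squared radius $(h^{-2}-|\omega|^2/4)_+$. The transform is therefore between 0 and $V\exp\{-|\omega|^2/(8\lambda)\}$.

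With $\gamma_\lambda^2=Ee^{-T^2/(4\lambda)}$, it follows that $\|K^2*f\|^2\le V^2R\gamma_\lambda^{2d}$. By (3),

$$\Theta(\sigma)\le3R\{\gamma_\lambda^dV/(nR)\}^{2/3}.$$

Let $n=\lceil B^d\rceil$ with $B>\max(\kappa,\gamma)A$, and fix $\lambda>\tau$ sufficiently close to $\tau$. Then both $v$ and the squared bias are $o(R)$. Theorem 1(i) gives the upper bound.

*Lower bound for $\tilde N_d$.* Suppose that $n=n_d$ and $\lambda=\lambda_d$ give $\mathrm{MISE}(\tilde f)\le\varepsilon R$. Theorem 1(ii) implies $\theta=\kappa^dV/n\preceq R$. By (19), it suffices to show that $\liminf\lambda_d\ge\tau$. If this fails, then $\|m\|^2=o(R)$ along a subsequence, to which we restrict attention.

The Cauchy–Schwarz inequality gives $\int g^{3/2}<\|g\|$. It is strict because a continuous density cannot be constant on the set where it is positive. For small fixed $\delta>0$, the set $D=\{f>e^{3\delta d}R\}$ therefore satisfies

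$$\int_{D^c}f^2\le e^{3\delta d/2}R^{1/2}\Big(\int g^{3/2}\Big)^d=o(R).$$

Use the decomposition of step 2 with $t=e^{\delta d}R$. By (10), $E\|W\|^2=o(R)$. Uniformly for $x\in D$,

$$\Pr\{Y(x)\le e^{-\delta d/2}f(x)\}\ge\tfrac12-o(1).$$

If $s(x)\le e^{-\delta d}f(x)$, this follows from Chebyshev's inequality. Otherwise it follows from the Berry–Esseen theorem, since the Lyapunov ratio is at most $2t/s(x)\le2e^{-\delta d}$.

Consequently $E\|(f-Y_+)_+\|^2\ge\{\frac12-o(1)\}R$. But $\tilde f\le Y_++|m|+|W|$, so

$$(f-Y_+)_+\le|f-\tilde f|+|m|+|W|.$$

Hence $\mathrm{MISE}(\tilde f)\ge\{\frac12-o(1)\}R$, contradicting $\varepsilon<1/2$. ∎

### Proof of theorem 3

Put $Q=(d+1)N$. Outside $\Omega$,

$$\frac{1-|\phi|^2}{1+(N-1)|\phi|^2}\ge1-N|\phi|^2\ge\frac d{d+1}.$$

By (6), $\|K*f-f\|^2\le(1+1/d)M_N$.

Since $1_\Omega\le Q^{1/2}|\phi|$, we have $(2\pi)^{-d}|\Omega|\le QR$. The sharp Hausdorff–Young inequality (Beckner, 1975) states that the Fourier transform with kernel $e^{-2\pi ix\cdot y}$ has norm $(16/27)^{d/8}$ from $L^{4/3}$ to $L^4$. Thus

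$$\|K\|_4^4\le(16/27)^{d/2}(QR)^3\le(0.85^{d/2}QR)^3.\tag{20}$$

Let $a_j$ be the modulus of the characteristic function of $g_j$, scaled so that $\int a_j^2=1$. It is an even function. Put $\psi_j(\omega)=\int a_j(y)a_j(y-\omega)\,dy$. Using $1_\Omega\le Q^{1/2}|\phi|$ again, we see that the Fourier transform of $K^2$ lies between 0 and $QR\prod_j\psi_j(\omega_j)$.

For $\omega>0$, let $u=\int_{-\omega}^\omega a_j^2$. Split the integral defining $\psi_j(\omega)$ at 0 and $\omega$, and apply the Cauchy–Schwarz inequality to the three parts. This gives $\psi_j(\omega)\le u/2+\sqrt{1-u}$. Since $\psi_j$ is even, a change of variable yields

$$\int\psi_j^2a_j^2\le\int_0^1\big(u/2+\sqrt{1-u}\big)^2du=0.85 .$$

By Plancherel's identity,

$$\|K^2*f\|^2\le0.85^d(QR)^2R.\tag{21}$$

Let $Z=\hat f-K*f$. Expanding the fourth moment and using (20), (21) and $z\le1$, we find

$$E\|Z\|_4^4\le3n^{-2}\|K^2*f\|^2+16n^{-3}\|K\|_4^4\le19z^2R^3 .$$

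By (3) and Jensen's inequality, $\frac43E\Theta(|Z|)\le4\cdot19^{1/3}z^{2/3}R\le16z^{2/3}R$. Now apply (4). ∎

### Proof of theorem 4

We first construct a polynomial kernel, and then truncate and normalize it. Throughout, $d$ is sufficiently large.

*Approximation.* Write $f=He^S$, where $S(x)=d/4-|x|^2/2$ and $H=(2\pi)^{-d/2}e^{-d/4}\le2^dR$. Under the density $f^2/R$, the variable $S$ has mean 0 and variance $d/8$. Let $k$ be the smallest odd integer with $k\ge4(d/\varepsilon)^{1/2}$, and put

$$F=\sum_{j=0}^kS^j/j! .$$

As $k$ is odd, $F\le e^S$. Where $|S|\le k/8$, Taylor's formula gives $|Fe^{-S}-1|\le e^{k/8}(e/8)^{k+1}\to0$. Chebyshev's inequality therefore yields

$$\|HF_+-f\|^2\le\{\varepsilon/2+o(1)\}R.\tag{22}$$

Grouping the terms of $F$ in consecutive pairs shows that

$$F\le-\frac{|S|^k}{2\,k!}\qquad\text{where }S\le-2k.\tag{23}$$

*An unbiased estimator of $F$.* Put $\Pi=\sum_{j=0}^k(-\nabla^2/2)^jF/j!$. Convolution with $f$ acts on polynomials as $\exp(\nabla^2/2)$, so $\Pi*f=F$.

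The function $\Pi$ is a polynomial of degree $k$ in $|x|^2$, with leading coefficient $-2^{-k}/k!$. Since $\nabla^2|x|^{2j}=2j(2j+d-2)|x|^{2j-2}$, the absolute values of its coefficients sum to at most $e^2d^{3k}$. Hence $\Pi\le0$ outside a ball of radius $d^{O(k)}$, and $\sup\Pi_+\le d^{O(k^2)}$.

Let $\hat F=n^{-1}\sum\Pi(\cdot-X_i)$, and let $\delta$ be the largest absolute difference between a sample moment and the corresponding true moment, over monomials of degree at most $2k$. Expanding $\Pi(x-X_i)$ in monomials of $X_i$ gives

$$|\hat F-F|\le\delta e^2d^{3k}(2|x|^2+2d)^k\le\delta d^{5k}(1+|S|)^k .$$

Suppose that $\delta\le d^{-7k}$. By (23), both $F$ and $\hat F$ are non-positive where $S\le-2k$. On the remaining set, which has volume at most $e^{4k}R/H^2$, we have $|\hat F-F|\le d^{-k}$. Thus $H\|\hat F_+-F_+\|\le(e^2/d)^kR^{1/2}$. By (22) and the projection property,

$$\|P(H\hat F_+)-f\|^2\le\{\varepsilon/2+o(1)\}R.\tag{24}$$

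*The exceptional event.* There are at most $(d+1)^{2k}$ monomials, and by Hölder's inequality each has $L^d$ norm at most $(2kd)^k$ under $f$. Inequality (8) gives $(E\delta^d)^{1/d}\le d^{O(k)}n^{-1/2}$. If $n\ge d^{Ck}$ with $C$ a sufficiently large absolute constant, then

$$\Pr(\delta>d^{-7k})\le d^{-kd}.$$

The left side of (24) never exceeds $R+H\sup\Pi_+\le d^{O(k^2)}R$. Since $k=o(d)$, the exceptional event contributes $o(R)$, and (24) also holds in expectation.

*Truncation and normalization.* Fix such $d$ and $n$, and let $\hat f_r$ be the estimator with kernel $H\Pi\,1\{|x|\le r\}$. For each sample, $(\hat f_r)_+=H\hat F_+$ for all large $r$, because $\Pi\le0$ outside a ball. Also $\|P\hat f_r\|^2\le H\sup\Pi_+$ for every $r$. By bounded convergence, some $r$ gives $E\|P\hat f_r-f\|^2\le2\varepsilon R/3$.

Finally, add a constant on a large centred ball so that the kernel has integral 1. The $L^2$ norm of this addition tends to zero as the ball grows, and it bounds the resulting change in the corrected estimate. A sufficiently large ball therefore gives $\mathrm{MISE}(\tilde f)\le\varepsilon R$. Since $k=O(\sqrt{d/\varepsilon})$, the theorem follows. ∎
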